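# Grouping in Credible Models by a Single Weight Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

When two known risk factors carry nearly the same information, a credible model should weight them alike. Wang, Oh, Wang and Wiens proved such a guarantee for least squares regression with their expert yielded estimates (EYE) penalty. We give a simpler proof: move a little weight from one feature to the other, and observe that the objective cannot decrease. The argument uses no convexity, subgradients or stationarity equations. It yields the original bound, with the same constants, without the assumption that the two weights are nonzero and share a sign. The two guarantees for duplicated features, which previously had separate proofs, become corollaries.

**Keywords:** Regularization, Grouping Effect, Credibility

## 1 Introduction

Correlated features make a linear model hard to read. Many weight vectors fit the data almost equally well, so the penalty largely decides which explanation the user sees. The EYE penalty of Wang *et al.* [7] lets an expert influence that decision. It is designed to share weight among correlated features that the expert knows to be important, and to withhold weight from their unfamiliar proxies.

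The main theorem of [7] (Appendix, "General Correlation") quantifies the first behavior. It bounds the gap between two learned weights in terms of the correlation of their features. Its proof subtracts two subgradient equations, and needs the weights to share a sign so that the terms combine. The theorem therefore says nothing when a weight is zero, and [7] treats duplicated features by two further arguments.

This paper contributes:

- a proof of the theorem from one comparison of objective values, with no sign assumption;
- short deductions of both results on duplicated features from the same comparison, including an extension to imperfect correlation.

Section 2 credits earlier arguments and compares them with ours. Section 3 explains the approach and states the results, and Section 4 discusses their scope. Complete proofs are in the Appendix, and they rely on no cited result.

## 2 Related Work

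The standard proof of a grouping bound is due to Zou and Hastie [9], for the elastic net. They write the optimality equations for two weights of equal sign, subtract, apply Cauchy–Schwarz, and bound the residual by comparison with the zero model. Ahsen *et al.* [1] follow this plan for a combination of the $l_1$ and $l_2$ norms, and [7] follows it for EYE. We keep the last two steps and replace the rest. Hong *et al.* [5] use first-order conditions for EYE to study a different question, the suppression of shortcut features. We know of no proof of the EYE grouping theorem other than the one in [7]. Table 1 compares it with ours.

**Table 1: What each proof uses.**

| | Wang *et al.* [7] | This paper |
|---|---|---|
| Use of optimality | two subgradient equations | one inequality along a segment |
| Facts about EYE | convexity, subgradient formula | its defining formula |
| Assumption on weights | $\hat\theta_i\hat\theta_j>0$ | $\boldsymbol{\hat\theta}\neq\boldsymbol 0$ |
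| Duplicated features | two separate proofs | corollaries |

Moving weight between two coordinates is an established idea. Closest to our argument is that of Figueiredo and Nowak [4], who use a small Pigou–Dalton transfer [3] to weaken the hypotheses of a clustering theorem of Bondell and Reich [2]. Their penalty treats all coordinates symmetrically. EYE does not, and tracking the direction of that asymmetry is what gives us both grouping and selection. Wang, Zhu and Zou [6] average two weights to obtain a grouping bound for classification, and [7] averages or merges weights when two columns are identical. For the elastic net, Zhou [8] has already shown that the sign assumption is unnecessary.

## 3 Proposed Approach

We fix notation in 3.1 and explain in 3.2 why the most obvious comparison is too coarse. We refine it in 3.3 and list the consequences in 3.4.

### 3.1 Definition and Notation

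Let $X\in\mathbb R^{n\times d}$ have columns $\boldsymbol x_1,\dots,\boldsymbol x_d$, and let $\boldsymbol y\in\mathbb R^n$ and $\lambda>0$. Expert knowledge is a vector $\boldsymbol r\in[0,1]^d$. Feature $k$ is *known* if $r_k=1$ and *unknown* if $r_k=0$; fractional values are also allowed. Put

$$
A(\boldsymbol\theta)=\sum_k(1-r_k)|\theta_k|,\qquad
Z(\boldsymbol\theta)=\Big(A(\boldsymbol\theta)^2+\sum_k r_k^2\theta_k^2\Big)^{1/2}.
$$

The EYE penalty is $A(\boldsymbol\theta)+Z(\boldsymbol\theta)$, and $\boldsymbol{\hat\theta}$ denotes any minimizer of

$$
L(\boldsymbol\theta)=\tfrac12\|\boldsymbol y-X\boldsymbol\theta\|_2^2+n\lambda\big(A(\boldsymbol\theta)+Z(\boldsymbol\theta)\big).
$$

We write $A$ and $Z$ for the values at $\boldsymbol{\hat\theta}$, so that $Z>0$ whenever $\boldsymbol{\hat\theta}\ne\boldsymbol 0$. For $i\neq j$, define

$$
\varepsilon_{ij}=\frac{\|\boldsymbol x_i-\boldsymbol x_j\|_2\,\|\boldsymbol y\|_2}{n\lambda}.
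$$

Under the standardization used in the proof in [7], the columns have unit length and $\rho=\boldsymbol x_i^\top\boldsymbol x_j$. In that case $\varepsilon_{ij}=\sqrt{2(1-\rho)}\,\|\boldsymbol y\|_2/(n\lambda)$.

Negating both $\boldsymbol y$ and $\boldsymbol{\hat\theta}$ preserves optimality and leaves $A$, $Z$ and $\varepsilon_{ij}$ unchanged. We call this a *sign flip*.

### 3.2 A Naïve Approach to Grouping

To show that two weights are close, one might replace both by their average. When $r_i=r_j\neq0$ and the columns are identical, this works, because the loss does not change. In general, however, the saving in penalty must be weighed against a cost in loss. Per unit of weight moved, averaging reduces $\theta_i^2+\theta_j^2$ at only half the initial rate. To keep the constant of [7], we move a small amount instead.

### 3.3 The Transfer Inequality

Take a small amount $t$ from a positive weight $\hat\theta_i$ and add it to $\hat\theta_j$. The first weight loses exactly $t$ in absolute value. The second gains *at most* $t$, whether it is positive, negative or zero. An upper bound on the new objective is all we need, so the sign of $\hat\theta_j$ never enters. The result is the *transfer inequality*: if $\hat\theta_i>0$, then for every $j\neq i$,

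$$
\frac{r_i^2\hat\theta_i-r_j^2\hat\theta_j}{Z}\;\le\;\varepsilon_{ij}+(r_i-r_j)\Big(1+\frac AZ\Big).\tag{1}
$$

Appendix A.1 contains the derivation.

### 3.4 EYE Properties

**Correlated features receive similar weights.** If $\boldsymbol{\hat\theta}\neq\boldsymbol 0$, then for all $i\ne j$,

$$
\frac{|r_i^2\hat\theta_i-r_j^2\hat\theta_j|}{Z}\;\le\;\varepsilon_{ij}+|r_i-r_j|\Big(1+\frac AZ\Big).\tag{2}
$$

The theorem of [7] is the special case of a standardized design with $\hat\theta_i\hat\theta_j>0$. Our only assumption is the one needed to divide by $Z$.

**Duplicated known features receive equal weights.** If $\boldsymbol x_i=\boldsymbol x_j$ and $r_i=r_j\ne0$, then $\hat\theta_i=\hat\theta_j$.

**Unknown proxies of known features receive no weight.** If feature $i$ is unknown and $\varepsilon_{ij}\le1-1/\sqrt m$ for $m\ge 1$ distinct known features $j$, then $\hat\theta_i=0$. Taking $m=1$ recovers the result of [7] for identical columns. For $m\geq2$, the weight is exactly zero even under imperfect correlation.

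## 4 Discussion & Conclusion

One transfer accounts for the grouping theorem of [7] and for both of its results on duplicated features. The original proof of the theorem is already short, and under its sign assumption the subgradients could be read as partial derivatives, as in [1]. Compared with that version, we replace two equations and their elimination by one inequality, and we need neither the sign assumption nor the two auxiliary proofs.

The argument uses little about the loss. Consider the summed logistic loss with labels $\pm1$, which is also invariant under a sign flip. Each summand is 1-Lipschitz in its prediction, so the transfer raises the loss by at most $t\|\boldsymbol x_i-\boldsymbol x_j\|_1$. Inequality (1) and all of Section 3.4 then hold with $\varepsilon_{ij}=\|\boldsymbol x_i-\boldsymbol x_j\|_1/(n\lambda)$.

Two limitations remain. The bounds weaken as $\lambda$ decreases. They also concern only the structure of the weights, and say nothing about predictive performance, the other requirement for credibility in [7].

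## Appendix

Sections A.1 and A.2 form the entire proof of the main theorem. Section A.3 is a further consequence of A.1.

### A.1 Derivation of the Transfer Inequality

**Claim.** If $\hat\theta_i>0$ and $j\ne i$, then (1) holds.

*Proof.* Write $\delta=r_i-r_j$, $\Delta=r_i^2\hat\theta_i-r_j^2\hat\theta_j$ and $\boldsymbol e=\boldsymbol y-X\boldsymbol{\hat\theta}$. For $0<t<\hat\theta_i$, form $\boldsymbol\theta^t$ from $\boldsymbol{\hat\theta}$ by subtracting $t$ from entry $i$ and adding $t$ to entry $j$. Since $|\theta_i|$ falls by $t$ and $|\theta_j|$ rises by at most $t$,

$$
0\le A(\boldsymbol\theta^t)\le A+\delta t,\qquad\text{and hence}\qquad Z(\boldsymbol\theta^t)^2\le Z^2+2(\delta A-\Delta)t+O(t^2).
$$

The new residual is $\boldsymbol e+t(\boldsymbol x_i-\boldsymbol x_j)$. Taking the square root above, with $Z>0$, we obtain

$$
0\le L(\boldsymbol\theta^t)-L(\boldsymbol{\hat\theta})\le t\left[(\boldsymbol x_i-\boldsymbol x_j)^\top\boldsymbol e+n\lambda\Big(\delta+\frac{\delta A-\Delta}{Z}\Big)\right]+O(t^2).
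$$

Letting $t\downarrow0$ shows that the bracket is nonnegative. Its first term is at most $n\lambda\varepsilon_{ij}$ by Cauchy–Schwarz, because $L(\boldsymbol{\hat\theta})\le L(\boldsymbol 0)$ gives $\|\boldsymbol e\|_2\le\|\boldsymbol y\|_2$. This is (1). ∎

### A.2 General Correlation

**Theorem A.1.** *If $\boldsymbol{\hat\theta}\ne\boldsymbol 0$, then (2) holds for all $i\neq j$. In particular, for a standardized design,*

$$
\frac{|r_i^2\hat\theta_i-r_j^2\hat\theta_j|}{Z}\le\frac{\sqrt{2(1-\rho)}\,\|\boldsymbol y\|_2}{n\lambda}+|r_i-r_j|\Big(1+\frac{A}{Z}\Big).
$$

*Proof.* After exchanging $i$ and $j$ and applying a sign flip as needed, we have $r_i^2\hat\theta_i\ge|r_j^2\hat\theta_j|$. If $\hat\theta_i>0$, then (1) gives (2). Otherwise both products vanish, and the left side of (2) is zero. ∎

**Corollary A.2.** *If $r_i=r_j\neq0$, then $|\hat\theta_i-\hat\theta_j|\le\varepsilon_{ij}Z/r_i^2$. If also $\boldsymbol x_i=\boldsymbol x_j$, then $\hat\theta_i=\hat\theta_j$.*

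This is (2) with $r_i=r_j$; the case $\boldsymbol{\hat\theta}=\boldsymbol 0$ is trivial.

### A.3 Perfect and Near-Perfect Correlation

**Corollary A.3.** *Let $r_i=0$. If there are $m\ge1$ distinct indices $j$ with $r_j=1$ and $\varepsilon_{ij}\le1-1/\sqrt m$, then $\hat\theta_i=0$.*

*Proof.* Suppose not. After a sign flip if needed, $\hat\theta_i>0$, so $A>0$. The squares of the $m$ known weights sum to at most $Z^2$, so one of them satisfies $\hat\theta_j\le Z/\sqrt m$. For this $j$, (1) gives

$$
\varepsilon_{ij}\ge1+\frac AZ-\frac{\hat\theta_j}{Z}>1-\frac1{\sqrt m},
$$

a contradiction. ∎
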